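# Online Optimal Tracking without a Stability Margin: An Iterated-Logarithm Law for the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax regret of reference tracking for a known linear system under adversarial disturbances and convex costs. The benchmark consists of all stabilizing dynamic linear policies with closed-loop order at most $\nu$ and $H_\infty$ gain at most $\Gamma$. No stability margin is required, and the reference may be any bounded sequence. For every stabilizable plant, Lipschitz costs, sufficiently large $\Gamma$, and orders up to $T^{1-\alpha}$, the minimax regret is $\Theta(\Gamma\sqrt{\nu T\log\log T})$. If the benchmark has a margin $\gamma$, the iterated logarithm is taken at $\min(T,1/\gamma)$. For fixed order, a polynomial-time algorithm attains this rate. The best previous margin-free guarantee known to us is $\mathcal O(\sqrt{T\log T})$.

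## 1 Introduction

A tracking controller is usually built either from a feedforward term or from an internal model. Adib Yaghmaie & Modares (2023) studied the first design under adversarial disturbances. Their main result (Theorem 4) states an $\mathcal O(\sqrt T)$ regret against the policies $u_k=K_{fb}x_k+K_{ff}z_k$, where $z_k$ is the state of an observable reference generator and $\|(A+BK_{fb})^t\|\le\kappa^2(1-\gamma)^t$. The bound grows polynomially in $1/\gamma$.

This benchmark omits controllers with internal dynamics, such as internal models and notch filters. Such controllers can have a moderate closed-loop gain even when their poles are arbitrarily near the unit circle. A bound that is polynomial in $1/\gamma$ then says little.

In this paper, we compete with all policies of a given order and gain, and we find the sharp rate jointly in the horizon, the order, the gain and the margin:
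$$\text{minimax regret}=\Theta\Big(\Gamma\sqrt{\nu\,T\,\log\log\min(T,1/\gamma)}\Big).$$
Theorem 1 gives the upper bound and Theorem 2 the lower bound. Theorem 3 gives a polynomial-time algorithm that is optimal for each fixed order. The theorem of Adib Yaghmaie & Modares follows as Corollary 1.

The iterated logarithm has a simple origin. Describing a pole takes about $\log T$ bits for its angle and $\log\log T$ bits for the scale of its damping. The angle need not be learned from the costs, because only frequencies present in the measured signals matter. The damping does have to be learned.

## 2 Related works

### 2.1 Regret against linear policies

**Common decay rate:** Agarwal et al. (2019) obtained $\sqrt T$ regret, up to logarithms, against strongly stable state feedback. Simchowitz et al. (2020) treated dynamic controllers with a prescribed decay. Kumar et al. (2023) avoided truncating the memory by using weighted norms. Xu (2026) proved the bound $\mathcal O(\gamma^{-1}\sqrt{nT})$ for state feedback.

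**No common decay rate:** The closest result is also due to Xu (2026), who showed that the minimax regret against an $\ell_1$ ball of disturbance responses is $\Theta(\sqrt{T\log T})$. Our benchmark lies in such a ball with radius $\mathcal O(\nu\Gamma)$, by Lemma 4 below. On this benchmark we replace $\log T$ by $\log\log T$, obtain a $\sqrt\nu$ dependence on the order, and prove that neither can be improved.

### 2.2 Tools

**Online learning:** We use interleaving for delayed feedback (Weinberger & Ordentlich, 2002), the constraint reduction of Cutkosky & Orabona (2018), the Prod algorithm (Cesa-Bianchi et al., 2007), and group norms (Kakade et al., 2012). Chaining over causal covers follows Rakhlin et al. (2015) and Gaillard & Gerchinovitz (2015). Our lower bound adapts the argument of Ben-David et al. (2009), in which random signs steer a binary search.

**Function theory:** The averaging formula in Lemma 2 is a classical device (Bernard et al., 1977). Lemma 4 is an elementary case of the relation between Hankel operators and Besov norms (Peller, 1980). The main new ingredient is the causal cover in Lemma 3. Its proof uses random rounding in the manner of Maurey and the Rademacher–Menshov dyadic decomposition.

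## 3 Optimal Reference Tracking Problem

*Notations and preliminaries:* The norm $\|\cdot\|$ is Euclidean or spectral. The letter $C$ denotes absolute constants that may change between lines. For $h(z)=\sum_{t\ge0}h_tz^t$, we write $(h*s)_k=\sum_{t=0}^{k-1}h_ts_{k-t}$ and $\|h\|_\infty=\sup_{|z|\le1}\|h(z)\|$. The symbol $\int$ denotes the mean over the unit circle.

### 3.1 Dynamical System and Reference Signal

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\quad u_0=0,\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. At each step $k=1,\dots,T$, where $T\ge2$, the controller observes $x_k$ and the reference $r_k\in\mathbb R^n$. It applies $u_k$ and pays $c_k(y_k)$, where $y_k=(e_k,u_k)$ and $e_k=x_k-r_k$. It then receives a subgradient $g_k\in\partial c_k(y_k)$.

**Assumption 1 (dynamical system)** *The matrices $A,B$ are known, and $(A,B)$ is stabilizable.*

**Assumption 2 (disturbance and reference)** *The signal $d_k=(w_{k-1},r_k)\in\mathbb R^{2n}$ satisfies $\|d_k\|\le W$.*

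By equation 1, $d_k$ is known before $u_k$ is chosen. No generator is assumed for $r_k$.

By pole placement, fix $K$ such that $A+BK$ is nilpotent on the reachable subspace. Then $A+BK$ is Schur stable and $(A+BK)^nB=0$. Write $u_k=Kx_k+v_k$. The impulse response from $v$ to $y$ consists of the $n+1$ matrices
$$\Psi_0=\begin{bmatrix}0\\ I\end{bmatrix},\qquad \Psi_j=\begin{bmatrix}I\\ K\end{bmatrix}(A+BK)^{j-1}B,\quad 1\le j\le n.$$
Set $\rho=\sum_j\|\Psi_j\|$ and $\kappa_0=1+2\|K\|$. Fix $D\in(0,\infty]$ and let $R=\kappa_0(D+W)$.

**Assumption 3 (cost function)** *Each $c_k$ is convex, and its subgradients have norm at most $G$ on $\{\|y\|\le D+2\rho R\}$.*

**Remark 1** *Lipschitz costs correspond to $D=\infty$. A finite $D$ covers costs with growing gradients, including those of Adib Yaghmaie & Modares (2023).*

### 3.2 Benchmark of Dynamic Policies

A dynamic linear policy $\pi$ has the form
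$$\xi_{k+1}=A_c\xi_k+B_cx_k+E_cr_k,\qquad u_k=C_c\xi_k+K_{fb}x_k+K_rr_k,\qquad\xi_1=0.\tag{2}$$
With the state $(Ax_{k-1}+Bu_{k-1},\xi_k)$, the closed loop starts at rest, has input $d_k$, and has state matrix
$$A_\pi=\begin{bmatrix}A+BK_{fb}&BC_c\\ B_c&A_c\end{bmatrix}.$$
Its trajectory is therefore $y^\pi=Y^\pi*d$ for a rational matrix $Y^\pi$.

**Definition 1** *For $\Gamma\ge1$ and $\gamma\in[0,1)$, the class $\Pi(\nu,\Gamma,\gamma)$ consists of the policies in equation 2 such that*

- *$n+\dim\xi\le\nu$;*
- *$A_\pi$ is Schur stable, with spectral radius at most $1-\gamma$;*
- *$\|Y^\pi\|_\infty\le\Gamma$.*

The choice $\gamma=0$ imposes no margin. Throughout,
$$\tau=\min(T,1/\gamma),\qquad L=\lceil\log_2(6\nu\tau)\rceil\ge3 .$$

*Problem 1* (Tracking against Dynamic Policies): Design a controller that keeps
$$\mathrm{Regret}(\pi)=\sum_{k=1}^Tc_k(y_k)-\sum_{k=1}^Tc_k(y_k^\pi)$$
small for every *admissible* policy, that is, every $\pi\in\Pi(\nu,\Gamma,\gamma)$ with $\max_{k\le T}\|y_k^\pi\|\le D$. For Lipschitz costs the whole class is admissible.

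## 4 Properties of Finite-order Policies

We first express the benchmark through scalar filters.

**Definition 2** *The class $\mathcal F$ consists of the functions $h=p/\chi$ with $\|h\|_\infty\le1/2$, where $p$ and $\chi$ are real polynomials, $\deg p\le\nu$, and $\chi(z)=\prod_{i=1}^\nu(1-\mu_iz)$ with $|\mu_i|\le1-1/\tau$.*

Let $\beta=1-1/T$, so that $1/4\le\beta^k\le1$ for $k\le T$. Define
$$s^j_k=\beta^kd_{k,j}/W\in[-1,1],\qquad \Gamma_k=2\kappa_0\Gamma W\beta^{-k}.\tag{3}$$

**Lemma 1** *For every $\pi\in\Pi(\nu,\Gamma,\gamma)$ there are $h^{ij}\in\mathcal F$ such that $v^\pi_k=u_k^\pi-Kx_k^\pi$ has coordinates $v^\pi_{k,i}=\Gamma_k\sum_{j=1}^{2n}(h^{ij}*s^j)_k$.*

*Proof:* See Appendix A.

Let $\mathcal B$ be the set of finite Blaschke products (stable all-pass filters) with at most $\nu$ zeros, all satisfying $1-|\lambda|\ge2^{-L}$. Any unimodular constant factor is allowed.

**Lemma 2** *Every $h\in\mathcal F$ is an average of members of $\mathcal B$. Moreover, $|h_t|\le(1-2^{-L})^t$.*

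*Proof:* See Appendix B.

An *expert* is a rule that produces $f_k$ from $s_1,\dots,s_k$. The next lemma shows that $\mathcal O(\log L)$ bits per zero suffice to follow any member of $\mathcal B$ to constant accuracy.

**Lemma 3** *For each $\varepsilon\in(0,1]$ there is a set of experts $\mathcal E_\varepsilon$ with $\log|\mathcal E_\varepsilon|\le C\nu\log(L/\varepsilon)$ and the following property. For every $s\in[-1,1]^T$ and $\Theta\in\mathcal B$, some $f\in\mathcal E_\varepsilon$ satisfies*
$$\sum_{k=1}^T|f_k-(\Theta*s)_k|^2\le\varepsilon^2T.$$

*Proof:* See Appendix C.

For the polynomial-time algorithm, we group the lags as $I_g=\{t:2^g\le t+1<2^{g+1}\}$, $g\ge0$.

**Lemma 4** *For $h\in\mathcal F$, let $\bar h_g=2^{g/2}(h_t)_{t\in I_g}$. Then $\sum_g\|\bar h_g\|^2\le\nu$ and $\sum_t|h_t|\le\sum_g\|\bar h_g\|\le5\nu$.*

*Proof:* See Appendix D.

## 5 Online state-tracking algorithm

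### 5.1 The algorithm

The controller is assembled from learners for the following *filtering game*. A signal $s_k\in[-1,1]$ is revealed at every step. At the steps $k$ in a set $\mathcal T\subseteq\{1,\dots,T\}$, the learner then outputs $a_k\in\mathbb R$. It receives $\ell_k\in[-1,1]$ before its next turn. Its regret is
$$\sup_{h\in\mathcal F}\ \sum_{k\in\mathcal T}\ell_k\big(a_k-(h*s)_k\big).\tag{4}$$

**Algorithm 1** Online state tracking

1. **Initialize:** For each $i\le m$, $j\le2n$ and each residue class $\mathcal T$ modulo $n+1$, start a learner on the signal $s^j$.
2. **for** $k=1,\dots,T$ **do** Lines 3–6.
3. Record $d_k$ and collect the outputs $a_k^{ij}$. Set $\hat v_{k,i}=\Gamma_k\sum_ja_k^{ij}$.
4. Project $\hat v_k$ onto the ball of radius $R$ to obtain $v_k$. Set $\mathbf n_k=\hat v_k/\|\hat v_k\|$ if $\|\hat v_k\|>R$, and $\mathbf n_k=0$ otherwise.
5. Apply $u_k=Kx_k+v_k$ and receive $g_k$.
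6. If $t=k-n\ge1$, form $\bar\ell_t=\sum_{l=0}^n\Psi_l^\top g_{t+l}+G\rho\,\mathbf n_t$. Send $\beta^{-t}\bar\ell_{t,i}/(8G\rho)$ to each learner $(i,j)$ that acted at step $t$.

### 5.2 Regret Analysis

Let $C_{A,B}$ denote an absolute multiple of $\kappa_0\rho\,mn^2$. The upper bounds hold for every realized sequence of disturbances, references and costs.

**Theorem 1** *Let Assumptions 1–3 hold. Algorithm 1, with the chaining learner of Appendix E, guarantees for every admissible $\pi$*
$$\mathrm{Regret}(\pi)\le C_{A,B}\,GW\,\Gamma\sqrt{\nu T\log L}.$$
*In particular, for $\gamma=0$ and $\nu\le T$, the regret is $\mathcal O(\Gamma\sqrt{\nu T\log\log T})$.*

*Proof:* See Appendix E.

**Theorem 2** *Let $(A,B)$ satisfy Assumption 1, and let $\alpha\in(0,1)$. There are $c,\Gamma_*,\tau_*>0$, depending only on $(A,B,\alpha)$, with the following property. Suppose that $\Gamma\ge\Gamma_*$, $\tau\ge\tau_*$ and $2n+2\le\nu\le\tau^{1-\alpha}$. Then for every controller there are disturbances bounded by $W$ and linear $G$-Lipschitz costs such that, with $r\equiv0$,*
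$$\sup_{\pi\in\Pi(\nu,\Gamma,\gamma)}\mathrm{Regret}(\pi)\ge c\,GW\,\Gamma\sqrt{\nu T\log\log\tau}.$$
*The sequences are fixed in advance. For randomized controllers with integrable inputs, the bound holds in expectation.*

*Proof:* See Appendix F.

In this range $\log L=\Theta(\log\log\tau)$, so the two theorems match. The chaining learner uses a number of experts that is exponential in $\nu$. The next learner avoids this.

**Theorem 3** *Let Assumptions 1–3 hold. Algorithm 1, with the group-norm learner of Appendix G, uses $\mathcal O(\mathrm{poly}(m,n)\,T)$ operations per step. It guarantees for every admissible $\pi$*
$$\mathrm{Regret}(\pi)\le C_{A,B}\,GW\,\Gamma\sqrt T\,\min\big\{\nu\sqrt{\log L},\ \sqrt{\nu L}\big\}.$$

*Proof:* See Appendix G.

**Corollary 1** *In the setting of Adib Yaghmaie & Modares (2023), with fixed $\gamma>0$ and bounded $K_{ff}$, both versions of Algorithm 1 have regret $\mathcal O(\sqrt T)$, with no logarithmic factor.*

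*Proof:* Let $l$ be the observability index of the generator. For $k\ge l$, the state $z_k$ is a fixed linear function of $r_k,\dots,r_{k-l+1}$ (their Lemma 1). Substitute this function into $u_k=K_{fb}x_k+K_{ff}z_k$, with $r_k=0$ for $k\le0$. This gives a policy in $\Pi(nl,\Gamma,\gamma)$ whose gain $\Gamma$ and trajectory bound $D$ do not depend on $T$. The feedforward terms of the two policies differ only for $k<l$. By $(\kappa,\gamma)$-stability, their total costs differ by $\mathcal O(1)$. Finally, $L$ is bounded independently of $T$. ∎

**Remark 2** *The margin enters our bounds only through $\log L$. The improvement is largest when $\Gamma\ll1/\gamma$. For static feedback with $\Gamma$ of order $1/\gamma$, the bound of Xu (2026) is smaller by the factor $\sqrt{\log L}$. We have not optimized the dependence on the plant.*

## 6 Conclusion

We have found the minimax tracking regret against dynamic linear policies of bounded order and gain, up to a plant-dependent constant. Removing the stability margin costs a factor $\sqrt{\log\log T}$, and this cost is unavoidable for every plant. It remains open whether the optimal rate can be attained in time polynomial in both $\nu$ and $T$.

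## A Proof of Lemma 1

Since $x^\pi_k=e_k^\pi+r_k$, we have $v^\pi=H*d$ with $H=[-K\ \ I]Y^\pi-[0\ \ K]$. Hence $\|H\|_\infty\le\kappa_0\Gamma$. Each entry of $H$ is a polynomial of degree at most $\nu$ divided by $\det(I-zA_\pi)$.

Put $h^{ij}(z)=H_{ij}(\beta z)/(2\kappa_0\Gamma)$. Its parameters $\mu_i$ are the eigenvalues of $\beta A_\pi$, padded with zeros. They have modulus at most $\beta(1-\gamma)\le1-1/\tau$, so $h^{ij}\in\mathcal F$. The stated identity follows from equation 3. ∎

## B Proof of Lemma 2

For a polynomial $p$ of degree at most $\nu$, write $p^*(z)=z^\nu\overline{p(1/\bar z)}$. The function $O=\chi^*/\chi=\prod_i\frac{z-\bar\mu_i}{1-\mu_iz}$ is a Blaschke product. For $|z|\le1$,
$$1-|O(z)|^2\le\sum_i\frac{(1-|z|^2)(1-|\mu_i|^2)}{|1-\mu_iz|^2}\le4\nu\tau(1-|z|).$$
Since $2^L\ge6\nu\tau$, it follows that
$$|O(z)|>1/2\quad\text{for }1-2^{-L}\le|z|\le1.\tag{5}$$

For $|\zeta|=1$, define
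$$\Theta_\zeta=\frac{p+\zeta\chi^*}{\chi+\zeta p^*}.$$
On the circle $|p^*|=|p|$, so the maximum principle gives $|p^*/\chi|\le1/2$ on the closed disc. The denominator therefore has no zero there. The numerator equals $\zeta(\chi+\zeta p^*)^*$, so $|\Theta_\zeta|=1$ on the circle. Thus $\Theta_\zeta$ is a Blaschke product with at most $\nu$ zeros. At each zero, $|O|=|h|\le1/2$, and equation 5 gives $\Theta_\zeta\in\mathcal B$.

For fixed $z$ in the closed disc, $\Theta_\zeta(z)$ is analytic in $|\zeta|<2$. Its mean over $|\zeta|=1$ is therefore its value at $\zeta=0$, which is $h(z)$.

Next, $h/O=p/\chi^*$ is analytic on $|z|\ge1$, including infinity, so its modulus there is at most $1/2$. On $|z|=(1-2^{-L})^{-1}$, equation 5 gives $|O(z)|=1/|O(1/\bar z)|<2$. Hence $|h|\le1$ on this circle. Since $h$ is analytic inside it, Cauchy's estimate gives the bound on $h_t$. ∎

## C Proof of Lemma 3

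It suffices to obtain the error $C\varepsilon^2T$ and then rescale $\varepsilon$. Let $S_t(z)=\sum_{k\le t}s_kz^k$. For any bounded analytic $F$, causality and Parseval's identity give
$$\sum_{k\le t}|(F*s)_k|^2\le\int|F|^2|S_t|^2.\tag{6}$$

**Step 1: cells.** Write $\lambda=\varrho e^{\mathrm i\varphi}$. For $0\le j<L$ and $0\le l<2^j$, a *cell* of level $j$ is the following rectangle in the coordinates $(\varrho,\varphi)$:
$$Q=[1-2^{-j},\,1-2^{-j-1}]\times[2\pi l2^{-j},\,2\pi(l+1)2^{-j}].$$
These $2^L-1$ cells cover all permitted zeros. For $|z|=1$, define
$$\Lambda_Q(z)=\sup_{\lambda\in Q}\frac{2^{-j}}{|1-\bar\lambda z|}.$$
We use the elementary bound
$$|1-\varrho e^{\mathrm i\omega}|\ge\max(1-\varrho,\,|\omega|/\pi),\qquad0\le\varrho\le1,\ |\omega|\le\pi.\tag{7}$$
It gives $\Lambda_Q\le2$. It also gives $\Lambda_Q(z)\le1/(2(i-1))$ for a cell $i\ge2$ sectors away from $z$. Summing over sectors and levels,
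$$\sum_Q\Lambda_Q\le CL^2,\qquad\sum_Q\Lambda_Q^2\le CL^2.\tag{8}$$

Normalize the Blaschke factors as $b_\lambda(z)=(\varrho-e^{-\mathrm i\varphi}z)/(1-\bar\lambda z)$. For $\lambda\in Q$ and $|z|=1$,
$$|1-b_\lambda(z)|=\frac{(1-\varrho)|1+e^{-\mathrm i\varphi}z|}{|1-\bar\lambda z|}\le2\Lambda_Q(z).\tag{9}$$

**Step 2: rounding the zeros.** Assign each of the $\nu'\le\nu$ zeros of $\Theta$ to a cell containing it. Let $\nu_Q$ be the number assigned to $Q$. On the circle,
$$\Theta(z)=\zeta z^{\nu'}\exp\Big(-2\mathrm i\sum_\lambda\psi(\lambda,z)\Big),\qquad\psi(\lambda,z)=\operatorname{Im}\log(1-\bar\lambda z),\quad|\zeta|=1.\tag{10}$$
The first partial derivatives of $\psi$ in $(\varrho,\varphi)$ are bounded by $|1-\bar\lambda z|^{-1}$. The second are bounded by $|1-\bar\lambda z|^{-2}$.

Divide each side of an occupied cell into $\lceil L\sqrt{\nu_Q}/\varepsilon\rceil$ equal parts. Round each coordinate of each zero to an adjacent grid value, independently and without bias. The rounded zero $\tilde\lambda$ stays assigned to $Q$. By Taylor's formula, $\Delta_\lambda=\psi(\tilde\lambda,z)-\psi(\lambda,z)$ satisfies
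$$|\Delta_\lambda|^2\le\frac{C\varepsilon^2\Lambda_Q(z)^2}{L^2\nu_Q},\qquad|\mathbb E\Delta_\lambda|\le\frac{C\varepsilon^2\Lambda_Q(z)^2}{L^2\nu_Q}.$$
By independence and equation 8, the variance of $\sum_\lambda\Delta_\lambda$ and the absolute value of its mean are both at most $C\varepsilon^2$.

Let $\tilde\Theta$ be given by equation 10 with the rounded zeros. Then $\mathbb E|\Theta(z)-\tilde\Theta(z)|^2\le C\varepsilon^2$ on the whole circle. Hence some realization satisfies
$$\int|\Theta-\tilde\Theta|^2|S_T|^2\le C\varepsilon^2T.\tag{11}$$
Write $\tilde\Theta=\zeta'\prod b_{\tilde\lambda}$ and round $\zeta'$ to a $\lceil1/\varepsilon\rceil$-th root of unity. Equation 11 still holds, with a larger $C$.

**Step 3: few cells become active.** Let $E_0=\varepsilon^2T/(\nu L^2)$. A cell becomes *active* at the first time $t\le T$ at which $\int\Lambda_Q|S_t|^2>E_0$, and it stays active afterwards. If there is no such time, its activation time is $T+1$.

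Order the cells by activation time, breaking ties by a fixed rule. Append an empty cell that is never active. This gives $Q_1,\dots,Q_{2^L}$ with times $t_1\le\dots\le t_{2^L}$, and we set $t_0=0$. Let $N_k$ be the number of cells active at time $k$. The list $Q_1,\dots,Q_{N_k}$ is determined by $s_1,\dots,s_k$.

Call a dyadic subinterval of $\{1,\dots,2^L\}$ a *block*. Each index lies in $L+1$ blocks. Every initial or final segment is a disjoint union of at most $L+1$ blocks.

For a block $U\subseteq[1,N_T]$, put $S_U=\sum_{i\in U}(S_{t_i}-S_{t_{i-1}})$. Summing over these blocks, $\sum_U\int|S_U|^2\le(L+1)T$. For $i\le N_T$, Cauchy–Schwarz gives $|S_{t_i}|^2\le(L+1)\sum_U|S_U|^2$. Thus equation 8 yields
$$N_TE_0\le\sum_{i\le N_T}\int\Lambda_{Q_i}|S_{t_i}|^2\le CL^4T.$$
Consequently $N_T\le\bar N:=\lceil C\nu L^6/\varepsilon^2\rceil$ for every signal $s$.

**Step 4: the experts.** An expert refers to cells by their order of activation, not by their location. It is specified by

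- a $\lceil1/\varepsilon\rceil$-th root of unity $\zeta'$;
- integers $\nu_1,\dots,\nu_{\bar N}\ge0$ with sum at most $\nu$;
- for each $i$ with $\nu_i>0$, a multiset of $\nu_i$ points in the grid on the unit square with $\lceil L\sqrt{\nu_i}/\varepsilon\rceil$ parts per side.

When $Q_i$ becomes active, the expert maps its $i$-th multiset affinely into $Q_i$. Let $\Theta_i$ be the product of the corresponding factors $b_\lambda$. The expert outputs
$$f_k=\big(\zeta'\,\Theta_1\cdots\Theta_{N_k}*s\big)_k.$$

There are $\binom{\bar N+\nu}{\nu}\le(CL^6/\varepsilon^2)^\nu$ choices of the integers. The $i$-th grid has at most $9L^2\nu_i/\varepsilon^2$ points, so it carries at most $(10eL^2/\varepsilon^2)^{\nu_i}$ multisets of size $\nu_i$. This proves the bound on $|\mathcal E_\varepsilon|$.

**Step 5: the error from inactive cells.** Write $\tilde\Theta=\zeta'\prod_{i\le2^L}\Theta_i$, where $\Theta_i$ collects the $\nu_i$ rounded zeros assigned to $Q_i$. Since $N_k\le\bar N$, some expert outputs $f_k=(\zeta'\Theta_1\cdots\Theta_{N_k}*s)_k$ at every step.

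For a block $U$ with least index $i_U$, set
$$F_U=\Big(\prod_{i<i_U}\Theta_i\Big)\Big(\prod_{i\in U}\Theta_i-1\Big),\qquad t_U=t_{i_U}-1\le T.$$
All Blaschke factors are unimodular on the circle. Hence equation 9 gives $|F_U|^2\le2|F_U|\le4\sum_{i\in U}\nu_i\Lambda_{Q_i}$. No cell indexed by $U$ is active at time $t_U$, so equation 6 gives
$$\sum_{k\le t_U}|(F_U*s)_k|^2\le4E_0\sum_{i\in U}\nu_i.$$

By telescoping, $\tilde\Theta-\zeta'\Theta_1\cdots\Theta_{N_k}=\zeta'\sum_UF_U$, where $U$ runs over at most $L+1$ blocks partitioning $(N_k,2^L]$. Each of these blocks has $t_U\ge k$. Applying Cauchy–Schwarz and then summing over all blocks,
$$\sum_{k\le T}|(\tilde\Theta*s)_k-f_k|^2\le(L+1)\sum_U4E_0\sum_{i\in U}\nu_i\le4(L+1)^2\nu E_0\le16\varepsilon^2T.$$
Together with equations 6 and 11, this proves the lemma. ∎

## D Proof of Lemma 4

The Hankel matrix $\mathcal H=[h_{i+j}]_{i,j\ge0}$ has operator norm at most $\|h\|_\infty\le1/2$. The relation $\chi h=p$ shows that its rank is at most $\nu+1$. Therefore $\|\mathcal H\|_F^2\le\nu$, and the nuclear norm of $\mathcal H$ is at most $\nu$. The first claim follows from $\|\mathcal H\|_F^2=\sum_t(t+1)h_t^2$.

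The singular value decomposition gives $h_{i+j}=\langle o_i,o'_j\rangle$ with $\sum_i\|o_i\|^2=\sum_j\|o'_j\|^2\le\nu$. Let $\Omega_g=\{i\ge0:2^{g-2}\le i+1<2^{g+1}\}$. Each $t\in I_g$ has at least $2^g$ representations $t=i+j$. At most $2^{g-1}$ of them use an index outside $\Omega_g$. Hence
$$\tfrac12\|\bar h_g\|^2\le\sum_{i,j\in\Omega_g}h_{i+j}^2\le\sum_{i\in\Omega_g}\|o_i\|^2\sum_{j\in\Omega_g}\|o'_j\|^2.$$
Each index lies in at most three sets $\Omega_g$. Taking square roots and using Cauchy–Schwarz gives $\sum_g\|\bar h_g\|\le3\sqrt2\,\nu\le5\nu$. Finally, $\sum_{t\in I_g}|h_t|\le\|\bar h_g\|$ because $|I_g|=2^g$. ∎

## E Proof of Theorem 1

We first relate the control problem to the filtering game.

**Lemma 5** *If each learner guarantees regret at most $\mathcal R$ in equation 4, then $\mathrm{Regret}(\pi)\le32\kappa_0\rho\,mn(n+1)\,GW\Gamma\,\mathcal R$ for every admissible $\pi$.*

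*Proof:* Admissibility gives $\|v_k^\pi\|\le R$. By linearity,
$$y_k-y_k^\pi=\sum_{l=0}^n\Psi_l(v_{k-l}-v^\pi_{k-l}),$$
where terms with nonpositive time index vanish. Hence $\|y_k\|\le D+2\rho R$ and $\|g_k\|\le G$.

Set $g_k=0$ for $k>T$, which defines $\bar\ell_t$ for all $t\le T$. Let $\bar g_t=\sum_l\Psi_l^\top g_{t+l}$, so that $\|\bar g_t\|\le G\rho$. Convexity gives the first inequality in
$$\mathrm{Regret}(\pi)\le\sum_t\langle\bar g_t,v_t-v_t^\pi\rangle\le\sum_t\langle\bar\ell_t,\hat v_t-v_t^\pi\rangle.$$
The second follows from $\|\hat v_t-v_t\|\le\langle\mathbf n_t,\hat v_t-v_t^\pi\rangle$.

Since $\|\bar\ell_t\|\le2G\rho$, the losses in Line 6 lie in $[-1,1]$. Each loss arrives by the end of step $t+n$, before the learner's next turn. By Lemma 1, the last sum is $16\kappa_0\rho GW\Gamma$ times a sum of $2mn(n+1)$ expressions, each bounded by equation 4. ∎

**Lemma 6** *Consider $N\ge2$ real experts, each with $\sum_kf_k^2\le V$. There is a learner with $\sum_{k\in\mathcal T}\ell_k(a_k-f_k)\le4\sqrt{V\ln N}$ for every expert $f$.*

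*Proof:* Let $\eta=\sqrt{\ln N/V}$, and let $\bar f_k$ be $f_k$ clipped to $[-\frac1{2\eta},\frac1{2\eta}]$. Then $\sum_k|f_k-\bar f_k|\le2\eta V$.

Start with unit weights. Output the weighted mean $a_k$ of the values $\bar f_k$, and then multiply each weight by $1-\eta\ell_k\bar f_k$. The logarithm of the final total weight is at most $\ln N-\eta\sum\ell_ka_k$. It is at least $-\eta\sum\ell_k\bar f_k-\eta^2V$, because $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$. The regret is thus at most $\eta^{-1}\ln N+3\eta V$. ∎

*Proof of Theorem 1:* Let $j_*=\lceil\frac12\log_2T\rceil$. Let $\mathcal E^0=\{0\}$, and for $1\le j\le j_*$ let $\mathcal E^j$ consist of the real parts of the experts in $\mathcal E_{2^{-j}}$.

For each $(f,f')\in\mathcal E^j\times\mathcal E^{j-1}$, form the expert $f-f'$. Set it to zero from the first step at which its accumulated squares would exceed $V_j=9\cdot4^{-j}T$. The *chaining learner* runs Lemma 6 on these experts for each $j$ and outputs the sum of the $j_*$ predictions.

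Fix $\Theta\in\mathcal B$. By Lemma 3, and by equation 6 for $j=0$, there are $f^j\in\mathcal E^j$ within Euclidean distance $2^{-j}\sqrt T$ of $\operatorname{Re}(\Theta*s)$. The experts $f^j-f^{j-1}$ are therefore never set to zero, and they sum to $f^{j_*}$. Hence
$$\sum_{k\in\mathcal T}\ell_k\big(a_k-\operatorname{Re}(\Theta*s)_k\big)\le\sum_{j=1}^{j_*}C2^{-j}\sqrt{\nu T\log(2^jL)}+2^{-j_*}T\le C\sqrt{\nu T\log L}.$$
The left side is affine in $\Theta$, so Lemma 2 extends the bound to every $h\in\mathcal F$. Lemma 5 completes the proof. ∎

## F Proof of Theorem 2

Let $M=120$ and $J=\lfloor(\nu-2n)/2\rfloor\ge\nu/(2n+3)$. Let $P$ be the largest integer with $M^{2^{P+1}}\le\tau^{\alpha/4}$, so that $P=\Theta(\log\log\tau)$. For $1\le i\le2^P$ and $1\le j\le J$, put
$$N=\lfloor T/P\rfloor,\qquad\delta_0=\tau^{-1+\alpha/2},\qquad\delta_i=\delta_0M^{-2i},\qquad\theta_j=\frac\pi4+\frac{\pi j}{4J}.$$
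Every $\delta_i$ is at least $\delta_*=\tau^{-1+\alpha/4}$. As $\tau\to\infty$, uniformly over the permitted $\nu$ and $T$,
$$\delta_0J\log(2J)\to0,\qquad J\log(2J)/N\to0.\tag{12}$$
We take $\tau_*$ large enough for all the estimates below.

**Step 1: the policies.** Let $F_{\theta,\delta}(z)=\delta/(1-(1-\delta)e^{\mathrm i\theta}z)$. For $\iota\in\{1,\dots,2^P\}^J$, define the real filter
$$h^\iota=\sum_{j=1}^J\big(F_{\theta_j,\delta_{\iota_j}}+F_{-\theta_j,\delta_{\iota_j}}\big).$$
Write $\hat F(\omega)=F(e^{-\mathrm i\omega})$, and measure distances between frequencies on the circle. By equation 7,
$$|\hat F_{\theta,\delta}(\omega)|\le\min\Big(1,\frac{\pi\delta}{|\omega-\theta|}\Big),\qquad|1-\hat F_{\theta,\delta}(\omega)|\le\frac{|\omega-\theta|}\delta,\qquad|\hat F_{\theta,\delta}'|\le\frac{|\hat F_{\theta,\delta}|}\delta.\tag{13}$$
At any frequency, the terms other than the one with the nearest center have total modulus at most $C\delta_0J\log(2J)$. Hence $|\hat h^\iota|\le2$ and $|(\hat h^\iota)'|\le2/\delta_*$.

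Let $\mathbf e_1$ denote the first coordinate vector, and let $\pi^\iota$ be the policy
$$u_k=Kx_k+\frac{\Gamma}{4\rho}(h^\iota*d_{\cdot,1})_k\,\mathbf e_1.$$
It uses $n$ states to store $Ax_{k-1}+Bu_{k-1}$, which recovers $w_{k-1}$, and $2J$ states for the filter. Its closed-loop order is thus at most $\nu$.

The closed-loop eigenvalues are $0$, those of $A+BK$, and $(1-\delta_{\iota_j})e^{\pm\mathrm i\theta_j}$. They have modulus at most $1-1/\tau\le1-\gamma$. The gain exceeds that of $u=Kx$ by at most $\Gamma/2$. Taking $\Gamma_*$ to be twice the gain of $u=Kx$, we obtain $\pi^\iota\in\Pi(\nu,\Gamma,\gamma)$.

**Step 2: the environment.** Let $\sigma_k$ be independent uniform signs. There are $P$ phases of length $N$, after which costs and disturbances are zero. During the phases,
$$c_k(e,u)=-\frac G{\kappa_0}\sigma_k\,\mathbf e_1^\top(u-Ke),\qquad w_{k-1}=\frac WMs_k\,\mathbf e_1,$$
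with $s_k\in[-M,M]$ defined as follows.

Each phase performs one step of a binary search for every $\iota_j$. Suppose the remaining candidates for $\iota_j$ split into the halves $\iota_j\le l_j$ and $\iota_j>l_j$. In this phase, set
$$\omega_j=\theta_j+\delta_0M^{-2l_j-1},\qquad s^{(j)}_k=\pm J^{-1/2}\cos(\omega_jk),\qquad s'_k=\sum_js_k^{(j)}.$$
Choose the $J$ signs by a fixed rule so that $\sum_k(s'_k)^4\le3N$ over the phase. This is possible because the average over all signs satisfies the bound. Let $s_k$ be $s_k'$ clipped to $[-M,M]$.

At the end of the phase, compute $X_j=\sum_k\sigma_ks_k^{(j)}$. If $X_j>0$, set $b_j=1$ and keep the half $\iota_j\le l_j$. Otherwise set $b_j=0$ and keep the other half. Define the ideal output $o_k=\sum_jb_js_k^{(j)}$.

Since $\omega_j\in[\pi/4,3\pi/4]$, we have $\sum_k\cos^2(\omega_jk)\ge N/3$ over a phase. Conditionally on earlier phases, Khintchine's inequality $\mathbb E|\langle\sigma,a\rangle|\ge\|a\|/\sqrt2$ gives $\mathbb E\max(X_j,0)\ge\frac15\sqrt{N/J}$. Therefore
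$$\mathbb E\sum_{k\le PN}\sigma_ko_k\ge\tfrac15P\sqrt{NJ}.\tag{14}$$

**Step 3: the selected filter is close to ideal.** The final tuple $\iota$ determines the whole search. It thus determines deterministic sequences $s=s^\iota$ and $o=o^\iota$. We claim that, on the steps $1,\dots,PN$,
$$\|h^\iota*s^\iota-o^\iota\|\le10\sqrt{PN}/M\qquad\text{for every }\iota.\tag{15}$$
Write $h=h^\iota$. In a given phase, let $\phi^j_k=e^{\mathrm i\omega_jk}$, extended by zero outside the phase. The error is the real part of the sum of three terms.

*Clipping.* We have $\|s-s'\|^2\le\sum_k(s_k')^4/M^2\le3PN/M^2$. Hence $\|h*(s-s')\|\le2\sqrt{3PN}/M$.

*Steady state.* Each phase contributes $J^{-1/2}\sum_j\pm(\hat h(\omega_j)-b_j)\phi^j$. Equations 12 and 13 give $|\hat h(\omega_j)-b_j|\le4/M$. The frequencies $\omega_j$ are $\pi/(8J)$-separated. So the Gram matrix of the $\phi^j$ has diagonal $N$ and absolute off-diagonal row sums at most $CJ\log(2J)\le N$. Different phases have disjoint supports, so the total norm is at most $4\sqrt{2PN}/M$.

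*Transient.* Each phase contributes $J^{-1/2}\sum_j\pm(h*\phi^j-\hat h(\omega_j)\phi^j)$. The Fourier transform of $\phi^j$ is bounded by $\pi/|\omega-\omega_j|$. By the bounds on $\hat h$ and $\hat h'$, the transform of this contribution is bounded by
$$CJ^{-1/2}\sum_j\min\big(\delta_*^{-1},|\omega-\omega_j|^{-1}\big).$$
The terms other than the nearest sum to at most $CJ\log(2J)$. By Parseval's identity, the squared norm is at most $C(\delta_*^{-1}+J\log^2(2J))\le C\tau^{1-\alpha/4}$. Over all phases, the norm is at most $CP\tau^{1/2-\alpha/8}=o(\sqrt{PN})$.

Since $2\sqrt3+4\sqrt2<10$, equation 15 follows.

**Step 4: the regret.** For a finite set $\mathcal A$ of deterministic vectors, the sub-Gaussian maximal inequality states that $\mathbb E\max_{a\in\mathcal A}\langle\sigma,a\rangle\le\max_a\|a\|\sqrt{2\ln|\mathcal A|}$. There are $2^{PJ}$ tuples, so equation 15 gives
$$\mathbb E\max_\iota\langle\sigma,\,o^\iota-h^\iota*s^\iota\rangle\le\frac{12}MP\sqrt{NJ}=\tfrac1{10}P\sqrt{NJ}.$$
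With equation 14, the policy selected by the search has expected cost at most
$$-\frac{GW\Gamma}{40\kappa_0\rho M}P\sqrt{NJ}.$$
The controller's pair $(x_k,u_k)$ is independent of $\sigma_k$, so its expected cost is zero. Finally, $P\sqrt{NJ}$ is at least a constant times $\sqrt{\nu T\log\log\tau}$. The environment depends only on $\sigma$, so some fixed realization attains the bound. ∎

## G Proof of Theorem 3

For $0\le g\le\log_2T$, let $\varpi_g=\min(1,2^{2L-g})$. Define the features
$$\phi_{k,g}=\varpi_g2^{-g/2}(s_{k-t})_{t\in I_g},$$
with $s_k=0$ for $k\le0$. For a grouped vector $Z$, write $\|Z\|_q=(\sum_g\|Z_g\|^q)^{1/q}$. Since $\|\phi_{k,g}\|\le\varpi_g$, we have $\|\phi_k\|_q\le X:=(3L)^{1/q}$ for $q\ge2$.

For $h\in\mathcal F$, set $\vartheta_g=\bar h_g/\varpi_g$, so that $(h*s)_k=\langle\vartheta,\phi_k\rangle$. If $g>2L$ and $t\in I_g$, then $t\ge4^L$, and Lemma 2 gives $|h_t|\le e^{-\sqrt t}$. Thus
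$$\sum_{g>2L}\|\vartheta_g\|\le\sum_t(t+1)^{3/2}e^{-\sqrt t}\le C.$$
Together with Lemma 4, this gives $\|\vartheta\|_1\le C\nu$ and $\|\vartheta\|_2\le C\sqrt\nu$.

Let $\Phi(Z)=\frac12\|Z\|_q^2$. Away from the origin, its second derivative in a direction $\Delta$ is at most
$$(q-1)\|Z\|_q^{2-q}\sum_g\|Z_g\|^{q-2}\|\Delta_g\|^2\le q\|\Delta\|_q^2,$$
by Hölder's inequality. Hence
$$\Phi(Z+\Delta)\le\Phi(Z)+\langle\nabla\Phi(Z),\Delta\rangle+\tfrac q2\|\Delta\|_q^2.\tag{16}$$

The *group-norm learner* starts from $Z=0$. It outputs $a_k=-\eta\langle\nabla\Phi(Z),\phi_k\rangle$ and adds $\ell_k\phi_k$ to $Z$ when the loss arrives. This takes $\mathcal O(T)$ operations per turn.

Let $Z$ be the final sum and $q^*=q/(q-1)$. Equation 16 and Young's inequality give, respectively,
$$\sum_{k\in\mathcal T}\ell_ka_k\le-\eta\Phi(Z)+\tfrac12\eta qTX^2,\qquad-\langle\vartheta,Z\rangle\le\eta\Phi(Z)+\frac{\|\vartheta\|_{q^*}^2}{2\eta}.$$
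If $\|\vartheta\|_{q^*}\le V$, the choice $\eta=V/(X\sqrt{qT})$ therefore gives regret at most $VX\sqrt{qT}$.

Taking $q=2$ and $V=C\sqrt\nu$ gives $C\sqrt{\nu LT}$. Taking $q=2+\ln L$ and $V=C\nu$ gives $X\le C$ and regret $C\nu\sqrt{T\log L}$. The learner uses the better of these two choices, and Lemma 5 completes the proof. ∎
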